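\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{que}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Req}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Const}{\textsf{Const}}
\newcommand{\Tab}{\textsf{Table}}
\newcommand{\Stair}{\textsf{Stair}}

\title{Playing repeated games with intermediate randomness:\\
every concave rate occurs for a single player}
\author{Claude}
\date{Autonomous unpublished manuscript}

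\begin{document}
\maketitle

\begin{abstract}
Arthaud showed that the players of a finite game together need either $O(1)$ or $\Omega(n)$ entropy to play a Nash equilibrium of its $n$-fold repetition, and asked what happens when only some of the players are restricted.
We determine all the growth rates that the entropy requirement of a single player can have in finite games with real payoffs.
Up to constant factors, they are zero and the positive nondecreasing concave functions.
A player can therefore need $\Theta(\log n)$ bits, or $\Theta(\log^* n)$, or $\Theta(n^\alpha)$ for any real $\alpha\in(0,1)$.
All the nonzero rates occur in one family of three-player games with fixed action sets, whose payoffs are affine in one real parameter.
Three players are necessary.

We also study games with rational payoffs, using the recent Diophantine definition of $\Z$ in $\Q$ by Bhargava and Burungale.
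A number in $[0,1)$ is the limiting entropy per round required of a player in such a game if and only if it is upper semicomputable, and deciding whether a player can do with sublinear entropy is $\Pi^0_2$-complete.
\end{abstract}

\tableofcontents

\section{Introduction}
We study how the entropy that one player needs in equilibrium grows with the length of a repeated game.
Repeating a mixed equilibrium of the stage game for $n$ rounds costs a linear amount of entropy.
Rewards and punishments can lower this cost, and a player with little access to randomness would like to know by how much.

Budinich and Fortnow~\cite{BF11} showed that nothing can be saved in matching pennies.
They asked under what circumstances much less randomness suffices, giving $O(\log n)$ bits as an example.
Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU16} found a class of games that need linear entropy and a class that need only constant entropy on the equilibrium path.
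Arthaud~\cite{Art23} then proved a 0--1 law: the entropy needed by all the players together is always $O(1)$ or $\Omega(n)$.

When the total is linear, this law does not say who has to supply it.
Arthaud's Question~3 asks what happens when only a subset of the players is restricted.
He answers it for two players, where each player again needs $O(1)$ or $\Omega(n)$ entropy~\cite[Theorem~D.2 and its proof]{Art23}.
For more players he gives a sufficient condition and a necessary condition for constant entropy, and the two do not match~\cite[Theorem~5.5]{Art23}.
This leaves two questions.
\begin{que}\label{que:rates}
At which rates can the entropy needed by a player grow?
\end{que}
\begin{que}\label{que:decide}
Is there an effective characterization of the games in which a given player needs only sublinear entropy?
\end{que}

\subsection{Our results}
We give a complete answer to Question~\ref{que:rates} for games with real payoffs.
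Equilibria can be truncated and concatenated, so the entropy a player needs is nondecreasing and subadditive in $n$.
It is therefore within a factor of two of a concave function (Proposition~\ref{prop:concave}).
Our main theorem says that there is no other constraint on its order of growth.
\begin{thm}[Informal version of Theorem~\ref{thm:main}]
There is a family of three-player games $G_\xi$, with fixed finite action sets and real payoffs that are affine in $\xi\in(0,1)$, with the following property.
For every positive nondecreasing concave function $f$, there is a $\xi$ for which player~$2$ needs $\Theta(f(n))$ entropy to play a Nash equilibrium of the $n$-repeated game of $G_\xi$.
\end{thm}
The function $f$ need not be regular or computable.
It can tend to infinity arbitrarily slowly, and $f(n)/n$ can tend to zero arbitrarily slowly.
The model is that of~\cite{HNU16,Art23}: actions are perfectly observed, and there is no state, discounting or communication.

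The lower bound holds along every path of positive probability in every Nash equilibrium.
The upper bound holds along every history of a subgame-perfect equilibrium.
So the theorem is the same for Nash and subgame-perfect equilibria, and for total, effective and expected entropy.
By Arthaud's two-player result, the number of players is optimal.

\paragraph{Rational payoffs}
The games $G_\xi$ have transcendental payoffs.
This cannot be avoided, since there are uncountably many growth rates and only countably many games with algebraic payoffs.
Question~\ref{que:decide} concerns games that can be given to an algorithm, and for these we prove the following.
\begin{thm}[Informal version of Theorem~\ref{thm:rational}]
A number in $[0,1)$ is the limiting entropy per round needed by a player in some game with rational payoffs if and only if it is upper semicomputable.
Deciding whether this limit is zero is $\Pi^0_2$-complete, already for three players.
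\end{thm}
So the answer to Question~\ref{que:decide} is negative: neither the property nor its negation is equivalent to the existence of a finite, checkable witness.
This second theorem relies on a recent preprint of Bhargava and Burungale~\cite{BB26}.
The main theorem uses only textbook number theory.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the definitions.
Section~\ref{sec:games} turns a system of inequalities into a game and describes the equilibria of its repetitions.
Section~\ref{sec:encoding} describes the system that we use.
Section~\ref{sec:real} treats real payoffs and Section~\ref{sec:rational} treats rational payoffs.
The longer proofs are in the appendices.

\subsection{Our techniques: arithmetic in continuation payoffs}
A player who mixes must be exactly indifferent between the actions they use.
If these actions have different stage payoffs, later rounds must make up the difference.
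In our games, player~$1$ is the only player who can be compensated, and the possible compensations lie in a countable ring.
This forces the mixing probabilities of the other two players into the same ring.

We fix a transcendental number $\theta\in(0,1)$.
The ring consists of rational functions of $\theta$, and each element has a \emph{residue}, obtained by substituting $2$ for $\theta$.
\begin{prop}[Informal version of Propositions~\ref{prop:nec} and~\ref{prop:suff}]
Every system of quadratic inequalities over $[0,1]^N$ gives a three-player game in which, in equilibrium, player~$2$ can save entropy in a round only if the mixed actions encode a solution $x$.
The coordinate $x_1$ then determines the entropy of player~$2$.
With $t$ rounds left, the residues of $x$ must be dyadic and of absolute value $O(3^t)$.
Conversely, $x$ can be played if its coordinates are probabilities of events in a small multiple of $t$ tosses of fair and $\theta$-biased coins.
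\end{prop}
Residues let us impose Diophantine conditions over the integers, and their size serves as a clock.
It remains to tie $x_1$ to this clock according to an arbitrary function $f$.

We store a description of $f$ in the continued fraction of $\xi$.
Reading it requires comparing residues with the real number $\xi$.
For this we use points of an elliptic curve, which cannot depend on $\theta$ and so equal their own residues.
Such points are long to write down, and in $t$ rounds they let us read only $O(\log t)$ digits of $\xi$.
This is just enough, because a concave function on $[1,t]$ is determined up to a constant factor by $O(\log t)$ bits.
A succinct data structure extracts the value we need from these bits in three lookups.

\subsection{Further related work}
\paragraph{Games with bounded randomness}
Neyman and Okada~\cite{NO00}, Gossner and Vieille~\cite{GV02} and Valizadeh and Gohari~\cite{VG19} fix the entropy available to one player of a zero-sum game and compute the payoff that it secures.
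Orzech and Rinard~\cite{OR23} study how unevenly the need for randomness can be split between players in a one-shot game.
We fix the stage game, require exact equilibrium, and let the horizon grow.

\paragraph{Universality and undecidability}
Datta~\cite{Dat03} showed that totally mixed equilibria of three-player games realize all real algebraic varieties.
Ummels and Wojtczak~\cite{UW11} proved undecidability results for equilibria of stochastic games, where the states simulate a machine.
Theorem~\ref{thm:rational} is modeled on the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch~\cite{HM10}.

\paragraph{Origins of the tools}
Decomposing an equilibrium into a first round and continuation payoffs is standard~\cite{APS90}, and our players~$2$ and~$3$ end up behaving like the short-run players of~\cite{FKM90}.
A default equilibrium, with further equilibria only for solutions of an instance, appears in hardness proofs such as~\cite{CS08}.
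The use of quotients of elliptic curve coordinates as a dense definable set of constants in a function field is due to Denef~\cite{Den78}.
The three-squares test for odd denominators goes back to~\cite{Rob49}, and our test for nonvanishing in Appendix~\ref{app:rational} is of the kind studied in~\cite{MB07}.
The data structure is a variant of Jacobson's rank structure~\cite{Jac89}.

\section{Preliminaries}\label{sec:prelim}
Let $G$ be a finite normal-form game with real payoffs $u_i$ and set of action profiles $S$.
In the \textbf{$n$-repeated game} $G^n$, the realized actions are observed after each round and the payoffs are summed.
A strategy profile $\sigma$ assigns a mixed action $\sigma_i(h)$ to each player $i$ and history $h$.
A history is \textbf{on-path} if it has positive probability under $\sigma$.
We number rounds backwards: \textbf{round $t$} is played when $t$ rounds are left, itself included.

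We use two standard facts.
The continuation of a Nash equilibrium after an on-path history is a Nash equilibrium of the remaining game.
An equilibrium of $G^n$, followed regardless of its outcome by an equilibrium of $G^m$, is an equilibrium of $G^{n+m}$.

We write $\Ent$ for Shannon entropy in bits, and $\Ent(\varepsilon)$ for the entropy of a coin of bias $\varepsilon$.
The set $\N$ contains $0$.
\begin{defi}[Entropy, following~\cite{HNU16,Art23}]
For $h\in S^{n-1}$ with prefixes $h_0,\dots,h_{n-1}$, let
\[
\Ent_i(\sigma,h)=\sum_{k=0}^{n-1}\Ent(\sigma_i(h_k)).
\]
The \textbf{total entropy} $\Ent_i(\sigma)$ is the maximum of this sum over all $h$.
The \textbf{effective entropy} is its maximum over on-path $h$.
The \textbf{entropy requirement} $\Req_i(n)$ of player~$i$ is the minimum of $\Ent_i(\sigma)$ over the Nash equilibria $\sigma$ of $G^n$.
\end{defi}

\begin{prop}\label{prop:concave}
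Either $\Req_i$ is identically zero, or there is a nondecreasing concave function $f:[0,\infty)\to(0,\infty)$ with $\Req_i(n)\le f(n)\le2\Req_i(n)$ for all $n\geq1$.
\end{prop}
\begin{proof}
By the two facts above, $\Req_i$ is nondecreasing and subadditive.
Hence $\Req_i(n)\le(1+n/m)\Req_i(m)$ for all $m,n\ge1$.
If $\Req_i(1)=0$ then $\Req_i$ vanishes.
Otherwise take $f(x)=\inf_{m\ge1}(1+x/m)\Req_i(m)$, which is at least $\Req_i(1)$.
\end{proof}
The same proof applies to the summed entropy of any set of players.
Subadditivity also shows that the \textbf{entropy rate} $\lim_n\Req_i(n)/n$ exists and equals $\inf_n\Req_i(n)/n$.

\subsection{Coins and residues}
Fix $\theta\in(0,1)$ and let $\lambda=1-\theta/2$.
Let $K=\{0,1\}^2$, and let $\nu$ be the law on $K$ of a fair bit and an independent bit that equals $1$ with probability $\theta$.
\begin{defi}
A number is \textbf{$m$-samplable} if it is the probability of an event determined by $m$ independent draws from $\nu$.
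\end{defi}

We use two choices of $\theta$, each with a subring $\OO$ of $\R$.
\begin{itemize}
\item In the \textbf{transcendental setting}, $\theta$ is transcendental.
The ring $\OO$ consists of the numbers $x=R(\theta)$, where $R$ is a rational function over $\Q$ with no pole at $2$.
The \textbf{residue} of $x$ is $\bar x=R(2)$.
The map $x\mapsto\bar x$ is a ring homomorphism $\OO\to\Q$ that fixes $\Q$, and $\bar\lambda=0$.
We let $\Lambda=\{x\in\OO:\bar x\in\Z[1/2]\}$.
\item In the \textbf{rational setting}, $\theta=1/2$ and $\lambda=3/4$.
The ring $\OO$ consists of the rationals whose denominator is prime to $3$.
\end{itemize}
In both settings $\OO$ is a local ring with maximal ideal $\lambda\OO$, and it contains $1/2$ and $\theta$.

\section{Certificate games}\label{sec:games}
Let $N$ be a power of two.
Let $\FF$ be a finite list of real polynomials of degree at most two in $x_1,\dots,x_N$, which includes every $x_m-1$.
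Its set of \textbf{certificates} is
\[
X=\{x\in[0,\infty)^N: F(x)\le0\text{ for all }F\in\FF\}\subseteq[0,1]^N.
\]
Let $I=\{0,\dots,N\}$, $\Omega=\{0,1\}\times I$ and $o=(0,0)\in\Omega$.
A certificate $x$ determines distributions $y$ on $I$, $z$ on $\{0,1\}$ and $\mu$ on $\Omega$ by
\begin{equation}\label{eq:laws}
y(m)=\lambda x_m/N\quad(1\le m\le N),\qquad z(1)=\lambda x_1,\qquad\mu=z\otimes y.
\end{equation}
Write each $F\in\FF$ as $\sum_{0\le m\le m'\le N}F_{mm'}x_mx_{m'}$, with $x_0=1$.
Let $\chi_0=1$ and $\chi_m(i)=(N/\lambda)\ind{i=m}$ for $m\ge1$, and define
\[
\hat F(i,i')=\sum_{m\le m'}F_{mm'}\,\chi_m(i)\,\chi_{m'}(i').
\]
If $i$ and $i'$ are independent with law $y$, then $\hat F(i,i')$ has expectation $F(x)$.

\begin{defi}\label{defi:game}
The \textbf{certificate game} $G(\FF)$ has three players.
Player~$1$ chooses a \textbf{bet} $a\in\Omega$ and a \textbf{report} $i\in I$.
The actions of players~$2$ and~$3$ are divided into six blocks $B_0,B_1,B_2,V_0,V_1,V_2$ and a set of \textbf{challenges}.
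\begin{itemize}
\item In $B_e$, player~$2$ chooses $c'\in K$ and player~$3$ chooses $c\in K$.
\item In $V_e$, player~$2$ chooses $b\in\{0,1\}$ and player~$3$ chooses $(i',c)\in I\times K$.
\item Player~$2$ has one challenge for each of the functions
\[
\ind{a=a^*}-\frac1{|\Omega|},\qquad
\ind{(i',c)=(i^*,c^*)}-\nu(c^*)\ind{i=i^*},\qquad
\hat F(i,i'),
\]
where $a^*\in\Omega$, $(i^*,c^*)\in I\times K$ and $F\in\FF$.
Player~$3$ has the two challenges $\pm(b-N\ind{i=1})$.
\end{itemize}
If players~$2$ and~$3$ both play in $B_e$, the payoffs are
\[
u_1=e,\qquad u_2=-u_3=\ind{c'=c}-\nu(c').
\]
If they both play in $V_e$, the payoffs are
\[
u_1=e-\lambda^{-1}\ind{a=(b,i')\text{ and }a\ne o},\qquad u_2=u_3=0.
\]
At every other profile, player~$1$ gets $0$.
There, a player $j\in\{2,3\}$ gets $0$ for an action in $B_0$, gets the value of their challenge if they challenge while the other plays in some $V_e$, and gets $-1$ otherwise.
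\end{defi}

\begin{defi}
A mixed profile is a \textbf{default round} with label $e$ if player~$2$ is uniform on $B_e$ and player~$3$ plays $\nu$ on $B_e$.
It is an \textbf{$x$-round} with label $e$, for $x\in X$, if the bet is uniform, the report has law $y$, player~$2$ plays $z$ on $V_e$ and player~$3$ plays $y\otimes\nu$ on $V_e$.
\end{defi}
Player~$2$ uses two bits of entropy in a default round and $\Ent(\lambda x_1)$ bits in an $x$-round.
In an $x$-round, a bet $a\ne o$ costs player~$1$ an expected $\mu(a)/\lambda$, which later rounds have to refund.

The proofs of the next two propositions are in Appendix~\ref{app:games}.
\begin{prop}[Necessary condition]\label{prop:nec}
In a Nash equilibrium of $G(\FF)^n$, the profile played in round $t$ after any on-path history is a default round or an $x$-round with $x\in X\cap\OO^N$.
In the transcendental setting, such an $x$ also satisfies $x\in\Lambda^N$ and $|\bar x_m|\le4N\cdot3^t$ for all $m$.
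\end{prop}

\begin{defi}
A certificate $x$ has \textbf{price} at most $m\in\N$ if there are $m$-samplable numbers $W(a,s)$ such that
\begin{equation}\label{eq:price}
\sum_{s\in\Omega}\mu(s)W(a,s)=\mu(a)/\lambda\qquad\text{for all }a\in\Omega\setminus\{o\}.
\end{equation}
\end{defi}
\begin{prop}[Sufficient condition]\label{prop:suff}
For some of the rounds $t\in\{2,\dots,n\}$, choose a certificate $x^{(t)}$ of price at most $\lfloor t/2\rfloor-1$.
Then $G(\FF)^n$ has a subgame-perfect equilibrium in which, after every history, each chosen round $t$ is an $x^{(t)}$-round and every other round is a default round.
\end{prop}

\section{Storing a sequence in a payoff}\label{sec:encoding}
A \textbf{staircase} is a sequence of integers $(\ell_k)_{k\ge1}$ with $\ell_1=0$ and $\ell_{k+1}-\ell_k\in\{0,1\}$.
The next proposition makes the smallest playable value of $x_1$ follow any staircase, one step each time the number of remaining rounds is multiplied by a constant $L$.
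Its proof is in Appendix~\ref{app:encoding}.
\begin{prop}\label{prop:encoding}
In the transcendental setting, there are positive integers $N,C,c_0$ and a list $\FF_\xi$ as in Section~\ref{sec:games}, with coefficients affine in a parameter $\xi$, such that the following holds with $L=2^C$ and $D=C+2$.
For every staircase $(\ell_k)$ there is a $\xi\in(0,1)$ for which:
\begin{enumerate}
\item[(i)] If $t\ge1$, $x\in X\cap\Lambda^N$ and $|\bar x_m|\le4N\cdot3^t$ for all $m$, then some $k\ge1$ satisfies
\[
L^k\le c_0t\qquad\text{and}\qquad2^{-D(\ell_k+2)}\le x_1\le1/2.
\]
\item[(ii)] For every $k\ge1$ there is an $x\in X$ of price at most $c_0L^k$ with $x_1=2^{-D(\ell_k+1)}$.
\end{enumerate}
\end{prop}

\section{Real payoffs}\label{sec:real}
Fix a transcendental $\theta\in(0,1)$ and let $G_\xi=G(\FF_\xi)$.
The action sets of $G_\xi$ do not depend on $\xi$, and its payoffs are affine in $\xi$.
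The proof of the main theorem is in Appendix~\ref{app:real}.
\begin{thm}\label{thm:main}
For every nondecreasing concave $f:[0,\infty)\to(0,\infty)$ there are $\xi\in(0,1)$ and constants $c_1,c_2>0$ such that, for all $n\ge1$:
\begin{itemize}
\item Every Nash equilibrium $\sigma$ of $G_\xi^n$ has $\Ent_2(\sigma,h)\ge c_1f(n)$ for every on-path $h\in S^{n-1}$.
\item Some subgame-perfect equilibrium $\sigma$ of $G_\xi^n$ has $\Ent_2(\sigma)\le c_2f(n)$.
\end{itemize}
\end{thm}
Together with Proposition~\ref{prop:concave}, this answers Question~\ref{que:rates}.
\begin{cor}
For a positive function $g$ on the positive integers, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Req_i=\Theta(g)$ for some player $i$ of some finite game with real payoffs;
\item[(ii)] $\Req_2=\Theta(g)$ in $G_\xi$ for some $\xi\in(0,1)$;
\item[(iii)] $g=\Theta(f)$ for some nondecreasing concave $f:[0,\infty)\to(0,\infty)$.
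\end{enumerate}
\end{cor}

\paragraph{Relation to the 0--1 law}
Player~$3$ uses at least one bit in every on-path round, so the total entropy in $G_\xi^n$ is linear.
Arthaud's law forces this whenever some player's requirement is unbounded.
Our games also rely on exact ties between payoffs, and we make no claim about generic games or approximate equilibria.

\section{Rational payoffs}\label{sec:rational}
A real number is \textbf{upper semicomputable} if it is the infimum of a computable sequence of rationals.
A decision problem is in $\Pi^0_2$ if it can be written as $\forall j\,\exists k$ followed by a decidable predicate, and in $\Sigma^0_2$ if its complement is in $\Pi^0_2$.
We use the following result, which strengthens the negative solution of Hilbert's tenth problem over $\Q$~\cite{OAI26}.
\begin{thm}[{Bhargava and Burungale~\cite[Corollary~1.2(1)]{BB26}}]\label{thm:bb}
Every recursively enumerable subset of $\Q^r$ is the projection of the set of rational solutions of a finite system of polynomial equations over $\Q$.
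\end{thm}
The proof of the next theorem is in Appendix~\ref{app:rational}.
\begin{thm}\label{thm:rational}
The following hold for finite games with rational payoffs, and also for three-player games with rational payoffs.
\begin{enumerate}
\item[(i)] A number in $[0,1)$ is the entropy rate of a player in such a game if and only if it is upper semicomputable.
\item[(ii)] Given such a game and a player $i$, deciding whether $\Req_i(n)=o(n)$ is $\Pi^0_2$-complete.
\item[(iii)] For every computable $g:\N\to\N\setminus\{0\}$ with $g(n)=o(n)$, there is such a game in which some player's requirement is $o(n)$ but not $O(g(n))$.
\end{enumerate}
\end{thm}
We do not know exactly which sublinear growth rates occur with rational payoffs.

\begin{thebibliography}{HNU16}
\bibitem[APS90]{APS90} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.
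\bibitem[Art23]{Art23} F.~Arthaud. Playing repeated games with sublinear randomness. arXiv preprint, December 2023.
\bibitem[BB26]{BB26} M.~Bhargava and A.~Burungale. A Diophantine definition of $\Z$ in $\Q$. arXiv:2611.16130, 2026.
\bibitem[BF11]{BF11} M.~Budinich and L.~Fortnow. Repeated matching pennies with limited randomness. \emph{EC}, 2011.
\bibitem[CS08]{CS08} V.~Conitzer and T.~Sandholm. New complexity results about Nash equilibria. \emph{Games Econ. Behav.} 63, 2008.
\bibitem[Dat03]{Dat03} R.~S.~Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.} 28, 2003.
\bibitem[Den78]{Den78} J.~Denef. The Diophantine problem for polynomial rings and fields of rational functions. \emph{Trans. Amer. Math. Soc.} 242, 1978.
\bibitem[FKM90]{FKM90} D.~Fudenberg, D.~Kreps and E.~Maskin. Repeated games with long-run and short-run players. \emph{Rev. Econ. Stud.} 57, 1990.
\bibitem[GV02]{GV02} O.~Gossner and N.~Vieille. How to play with a biased coin? \emph{Games Econ. Behav.} 41, 2002.
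\bibitem[HM10]{HM10} M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.} 171, 2010.
\bibitem[HNU16]{HNU16} P.~Hub\'a\v{c}ek, M.~Naor and J.~Ullman. When can limited randomness be used in repeated games? \emph{Theory Comput. Syst.} 59, 2016.
\bibitem[HW08]{HW08} G.~H.~Hardy and E.~M.~Wright. \emph{An Introduction to the Theory of Numbers}, 6th edition. Oxford, 2008.
\bibitem[Jac89]{Jac89} G.~Jacobson. Space-efficient static trees and graphs. \emph{FOCS}, 1989.
\bibitem[MB07]{MB07} L.~Moret-Bailly. Sur la d\'efinissabilit\'e existentielle de la non-nullit\'e dans les anneaux. \emph{Algebra Number Theory} 1, 2007.
\bibitem[NO00]{NO00} A.~Neyman and D.~Okada. Repeated games with bounded entropy. \emph{Games Econ. Behav.} 30, 2000.
\bibitem[OAI26]{OAI26} OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, 2026.
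\bibitem[OR23]{OR23} E.~Orzech and M.~Rinard. Randomness requirements and asymmetries in Nash equilibria. arXiv:2312.17364.
\bibitem[Rob49]{Rob49} J.~Robinson. Definability and decision problems in arithmetic. \emph{J. Symbolic Logic} 14, 1949.
\bibitem[Sil09]{Sil09} J.~H.~Silverman. \emph{The Arithmetic of Elliptic Curves}, 2nd edition. Springer, 2009.
\bibitem[UW11]{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Log. Methods Comput. Sci.} 7, 2011.
\bibitem[VG19]{VG19} M.~Valizadeh and A.~Gohari. Playing games with bounded entropy. \emph{Games Econ. Behav.} 115, 2019.
\end{thebibliography}

\appendix
\section{Technical lemmas}
\begin{lmm}\label{lmm:quadratic}
Take finitely many polynomial equations and weak inequalities in variables ranging over $[0,1]$.
There is a list $\FF$ as in Section~\ref{sec:games} whose certificates are exactly the solutions, extended by coordinates that are fixed monomials in the original variables or zero.
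Up to sign, each coefficient of $\FF$ is $0$, $1$ or an original coefficient.
\end{lmm}
\begin{proof}
Add a variable for each monomial of degree between two and the largest degree that occurs.
Require it to equal the product of two variables of lower degree.
The original constraints become linear.
Write each equation as two inequalities, pad with variables set to zero until their number is a power of two, and add the polynomials $x_m-1$.
\end{proof}

Let $\mathcal E$ be the elliptic curve $\mathsf y^2=\mathsf x^3-2$.
Every affine real point of $\mathcal E$ has $\mathsf x>0$.
\begin{lmm}\label{lmm:dense}
Every interval $J\subseteq[0,1]$ of length $\delta>0$ contains a quotient $\mathsf x(P)/\mathsf x(P')$ of affine points $P,P'\in\mathcal E(\Q)$ whose coordinates have numerators and denominators of $O(\delta^{-6})$ bits.
\end{lmm}
\begin{proof}
The point $P_0=(3,5)$ has infinite order by the Nagell--Lutz theorem, since $\mathsf x(2P_0)=129/100$.
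The coordinates of $nP_0$ have $O(n^2)$ bits, by the theory of the canonical height~\cite[Section~VIII.9]{Sil09}.
The group $\mathcal E(\R)$ is connected.
The Weierstrass parametrization gives an isomorphism $\psi:\R/\Z\to\mathcal E(\R)$ with
\[
\mathsf x(\psi(\tau))=\kappa\tau^{-2}\bigl(1+O(\tau^2)\bigr)\qquad(\tau\to0)
\]
for a constant $\kappa>0$.

Let $k=\lceil8/\delta\rceil$.
Consecutive numbers $(j/k)^2$ with $0\le j\le k$ differ by at most $\delta/4$.
So we can choose $1\le j\le k$ with $(j/k)^2$ within $\delta/4$ of the midpoint of $J$.
Let $M$ be a large integer constant.
By Dirichlet's approximation theorem, there is $1\le q\le Mk^2$ with $qP_0=\psi(\tau)$ and $|\tau|\le1/(Mk^2)$.
Since $P_0$ has infinite order, $\tau\ne0$.
Then
\[
\frac{\mathsf x(kqP_0)}{\mathsf x(jqP_0)}=(j/k)^2+O(M^{-2}k^{-2}),
\]
which lies in $J$ once $M$ is large enough, independently of $J$.
Both multipliers are at most $Mk^3=O(\delta^{-3})$.
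\end{proof}

\begin{lmm}\label{lmm:pell}
Let $A\ge2$ be a power of two.
Every solution of $Y^2=1+2(AY')^2$ in positive integers has $Y\ge3^{A/2}$, and there is a solution with $O(A)$ bits.
\end{lmm}
\begin{proof}
The positive solutions of $p^2-2q^2=1$ are given by $p_n+q_n\sqrt2=(3+2\sqrt2)^n$ for $n\ge1$.
Here $p_n$ is odd and $3^n\le p_n\le6^n$.
The binomial theorem gives $q_n\equiv2\pmod4$ for odd $n$, and we have $q_{2n}=2p_nq_n$.
So $A$ divides $q_n$ if and only if $A/2$ divides $n$.
\end{proof}

\section{Certificate games proofs}\label{app:games}
\begin{lmm}\label{lmm:stage}
Each of players~$2$ and~$3$ has a mixed action that pays them $0$ whatever the others do.
Both are best responding in a mixed profile if and only if it is a default round or an $x$-round with $x\in X$.
In these profiles both get $0$.
\end{lmm}
\begin{proof}
For the first claim, player~$2$ plays uniformly on $B_0$ and player~$3$ plays $\nu$ on $B_0$.
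In a default round or an $x$-round, the actions in the block being played pay $0$ and every other action pays at most $0$.
So both players are best responding.

Conversely, suppose both are best responding.
By the first claim, every action they use pays at least $0$.

Suppose one of them uses an action of $V_e$.
Its payoff is minus the probability that the other plays outside $V_e$.
So the other plays in $V_e$ with probability one, and by the same argument so does the first.
Both get $0$, hence every challenge has expectation at most $0$.
The first family of challenges of player~$2$ sums to zero, so each has expectation zero and the bet is uniform.
The second family also sums to zero, so player~$3$ plays $y\otimes\nu$, where $y$ is the law of the report.
Define $x_m=Ny(m)/\lambda$.
The third family gives $x\in X$.
The challenges of player~$3$ show that $b=1$ with probability $Ny(1)=\lambda x_1$.
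The profile is therefore an $x$-round.

Otherwise no action of any $V_e$ is used.
Challenges then pay $-1$ and are not used either.
Now $u_2+u_3$ is zero when the two players choose the same block and negative when they do not.
Since both expect at least $0$ and they mix independently, both play in one block $B_e$ and both get $0$.
If player~$3$ did not play $\nu$, some $c'$ would pay player~$2$ a positive amount.
If player~$2$ were not uniform, their least likely action would be a choice of $c$ that pays player~$3$ a positive amount, because $\nu$ has full support.
So the profile is a default round.
\end{proof}

\subsection{Necessary condition}
\begin{proof}[Proof of Proposition~\ref{prop:nec}]
On-path continuations are equilibria, so it suffices to treat the opening round of an equilibrium of $G(\FF)^t$.
We prove the statement by induction on $t$, together with the following claim.
\begin{quote}
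The total payoffs are $(w,0,0)$ with $w\in\OO$.
In the transcendental setting, $w\in\Lambda$ and $|\bar w|\le3^t-1$.
\end{quote}
The claim is trivial for $t=0$.
Let $t\ge1$.

By induction, players~$2$ and~$3$ get $0$ after every on-path outcome of the opening round.
They can also secure $0$ after any deviation.
So both best respond in the opening round, and Lemma~\ref{lmm:stage} applies.
In particular their total payoffs are $0$.

Every action that player~$1$ uses in the opening round gives them the same total $w$.
In the transcendental setting, the residues of the four probabilities $\nu(c)$ are $-\frac12,-\frac12,1,1$.
Averaging over $\nu$ therefore preserves $\Lambda$ and multiplies a bound on residues by at most $3$.

In a default round, $w$ is the label $e$ plus an average of continuation payoffs, over uniform $c'$ and over $c\sim\nu$.
The claim follows, since $2+3(3^{t-1}-1)=3^t-1$.

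Now consider an $x$-round.
For each $a\in\Omega$, fix an action with bet $a$ that player~$1$ uses.
For $s\in\Omega$ with $\mu(s)>0$, let $W(a,s)$ be player~$1$'s continuation payoff after this action and $(b,i')=s$, averaged over $c\sim\nu$.
Let $W(a,s)=0$ when $\mu(s)=0$.
By induction $W(a,s)\in\OO$.
In the transcendental setting it lies in $\Lambda$ and its residue has absolute value at most $3^t-3$.
The indifference of player~$1$ gives
\begin{align}
w&=e+\sum_s\mu(s)W(o,s),\label{eq:value}\\
\mu(a)&=\lambda\sum_s\mu(s)\bigl(W(a,s)-W(o,s)\bigr)\qquad(a\ne o).\label{eq:indiff}
\end{align}

Equations~\eqref{eq:indiff} and $\sum_s\mu(s)=1$ form a square linear system for the real vector $\mu$, with coefficients in $\OO$.
Modulo $\lambda$, this system reads $\mu(a)=0$ for $a\ne o$ and $\sum_s\mu(s)=1$.
Its determinant is thus congruent to $\pm1$, so it is a unit of $\OO$.
By Cramer's rule, $\mu\in\OO^\Omega$.
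Then~\eqref{eq:value} gives $w\in\OO$, and~\eqref{eq:indiff} gives $\mu(a)/\lambda\in\OO$ for $a\ne o$.
Hence
\[
x_m=N\,\frac{\mu(0,m)+\mu(1,m)}{\lambda}\in\OO.
\]

In the transcendental setting, the residue of $\mu$ is the point mass at $o$.
So $w$ has the same residue as $e+W(o,o)$, which proves the claim.
Likewise $\mu(a)/\lambda$ has the same residue as $W(a,o)-W(o,o)$.
This gives $x_m\in\Lambda$ and $|\bar x_m|\le4N\cdot3^t$.
\end{proof}

\subsection{Sufficient condition}
\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Player~$1$ plays a fixed action in default rounds, and draws the bet and the report independently in the chosen rounds.
It remains to specify the label of each round.
In every round, player~$3$'s action contains a \emph{coin} $c\sim\nu$.

Suppose that in a chosen round $t$, player~$1$ bets $a\ne o$ and the others play $(b,i')=s$.
Then player~$1$ receives a \emph{ticket}.
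The ticket wins if the coins of rounds $t-1,\dots,\lfloor t/2\rfloor+1$ fall in a fixed event of probability $W(a,s)$, with $W$ as in~\eqref{eq:price} for $x^{(t)}$.
There are at least $\lfloor t/2\rfloor-1$ such rounds, so this event exists.
The label of round $t'$ is the number of winning tickets issued in rounds $2t'$ and $2t'+1$.
It lies in $\{0,1,2\}$ and is known before round $t'$.
When computing labels, an action of player~$2$ or~$3$ outside the prescribed block is read as a fixed action of that block.

By Lemma~\ref{lmm:stage}, after every history, players~$2$ and~$3$ get $0$ in the current round and cannot get more.
So neither has a profitable deviation in any subgame.

Fix a history and any strategy of player~$1$, and let the others conform.
The future values of $s$ and $c$ are independent, with laws that player~$1$ does not affect.
The remaining payoff of player~$1$ is the number of winning tickets still to be paid, minus the losses on future bets.
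The tickets already issued contribute an amount that does not depend on player~$1$'s strategy.
A future bet $a\ne o$ in a chosen round costs $\mu(a)/\lambda$ in conditional expectation.
Its ticket is worth $\sum_s\mu(s)W(a,s)$, which is the same by~\eqref{eq:price}.
So all strategies of player~$1$ have the same expected payoff in every subgame.
\end{proof}

\begin{lmm}\label{lmm:price}
If every coordinate of $x\in X$ is $m$-samplable, with $m\ge1$, then $x$ has price $O(m)$.
The constant depends only on $N$.
\end{lmm}
\begin{proof}
Taking a complement needs no further draws.
A product needs the sum of the numbers of draws.
An average of $N$ numbers needs $\log_2N$ further draws, as does division by $N$.
The number $\lambda=1-\nu(1,1)$ is $1$-samplable.
By~\eqref{eq:laws},
\[
\frac{\mu(b,i)}\lambda=\frac{z(b)\,x_i}N\quad(i\ge1),\qquad
\frac{\mu(1,0)}\lambda=x_1\Bigl(1-\frac\lambda N\sum_{i=1}^Nx_i\Bigr).
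\]
These numbers are $O(m)$-samplable, and we take $W(a,s)=\mu(a)/\lambda$.
\end{proof}

\section{Storing a sequence: proofs}\label{app:encoding}
We work in the transcendental setting.
A \textbf{system} is a finite set of polynomial equations with integer coefficients and weak polynomial inequalities with coefficients in $\Z+\Z\xi$.
A \textbf{solution} gives each unknown a nonnegative value in $\Lambda$.
The equations then also hold for the residues, though the inequalities need not.
A \textbf{dyadic solution of size $m$} is one whose values all lie in $2^{-m}\N\cap[0,2^m]$.
Such values equal their residues.

Each use of a subsystem below has its own auxiliary unknowns.
No implied constant depends on $\xi$ or on the sequence being stored.

\subsection{Integers and constants}
To declare an unknown $n$ \textbf{natural} is to require that $n$ be a sum of four squares of auxiliary unknowns, and that $7n^2+2$ be a sum of three.
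\begin{lmm}\label{lmm:nat}
A natural unknown has its residue in $\N$.
Conversely, every value $n\in\N$ extends to a dyadic solution of size $O(\log(n+2))$.
\end{lmm}
\begin{proof}
We use Lagrange's four-square theorem and Legendre's three-square theorem.
The latter says that a nonnegative integer is a sum of three squares exactly when it is not of the form $4^i(8j+7)$.

The first equation gives $\bar n\ge0$.
Suppose $\bar n=p/2^j$ with $p$ odd and $j\ge1$.
Then $4^j(7\bar n^2+2)\equiv7\pmod8$.
Clearing denominators in the second equation writes this number, times a power of $4$, as a sum of three integer squares.
This is impossible.

Conversely, for $n\in\N$ the number $7n^2+2$ is $1$, $2$ or $6$ modulo $8$, so both representations exist in $\N$.
\end{proof}
We write $P\preceq P'$ for the equation $P'=P+n$ with a new natural unknown $n$.
It forces the corresponding inequality between residues.
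A congruence $P\equiv P'\pmod m$ stands for $P=P'+mn$, again with $n$ natural.
To declare a natural unknown $n$ a \textbf{power of two} is to add an equation $nn'=1$.
This makes $\bar n\in\N$ a unit of $\Z[1/2]$, and hence a power of two.

The system $\Const(u,v)$ has natural unknowns $a,b,d,a',b',d'$ and the constraints
\[
b^2d=a^3-2d^3,\quad b'^2d'=a'^3-2d'^3,\quad1\preceq d,\quad1\preceq d',\quad u=ad',\quad v=a'd.
\]
\begin{lmm}\label{lmm:const}
Every solution of $\Const(u,v)$ has $v>0$, $\bar v>0$ and $u/v=\bar u/\bar v$.
For every interval $J\subseteq[0,1]$ of length $\delta>0$, there is a dyadic solution of size $O(\delta^{-6})$ with $u,v\in\N$ and $u/v\in J$.
\end{lmm}
\begin{proof}
The numbers $d$ and $d'$ are nonnegative and have nonzero residues, so they are positive.
The points $(a/d,b/d)$ and $(a'/d',b'/d')$ lie in $\mathcal E(\Q(\theta))$.
A curve of genus one admits no nonconstant rational map from the line, and $\theta$ is transcendental.
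So both points are rational.
Their first coordinates $\mathsf x,\mathsf x'$ are positive, and $u=\mathsf x\,dd'$ and $v=\mathsf x'dd'$.
The residue map fixes $\mathsf x$ and $\mathsf x'$, which gives the first claim.
The second follows from Lemma~\ref{lmm:dense}, after changing signs so that both points have $\mathsf y\ge0$.
\end{proof}

\subsection{Tables}
Given positive integers $r_1,r_2,\dots$, called \textbf{records}, define the continued fraction
\begin{equation}\label{eq:xi}
\xi=[0;2r_1,2r_1,2r_2,2r_2,\dots]\in(0,1/2).
\end{equation}
The system $\Tab(r)$ has natural unknowns $r,p,q,p',q'$.
It consists of $\Const(u,v)$, $\Const(u',v')$ and
\begin{gather*}
1\preceq r,\qquad qq'=1+pp',\qquad u\le\xi v,\qquad\xi v'\le u',\\
\bigl((2r+2)pq+1\bigr)v\preceq(2r+2)q^2u,\qquad2rq^2u'\preceq(2rpq+1)v'.
\end{gather*}
\begin{lmm}\label{lmm:table}
In every solution of $\Tab(r)$, the residue $\bar r$ is a record.
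For every $j$ there is a dyadic solution with $r=r_j$ and of size $\bigl(\prod_{i\le j}2r_i\bigr)^{O(1)}$.
\end{lmm}
\begin{proof}
Write $\xi=[0;a_1,a_2,\dots]$, with convergents $p_i/q_i$ for $i\ge0$ and with $q_{-1}=0$.
We use two facts from~\cite[Chapter~X]{HW08}.
First, a fraction $p/q$ with $|\xi-p/q|<1/(2q^2)$ is a convergent.
Second,
\begin{equation}\label{eq:beta}
\beta_i:=\frac1{q_i^2\,|\xi-p_i/q_i|}=[a_{i+1};a_{i+2},\dots]+\frac{q_{i-1}}{q_i}\in(a_{i+1},a_{i+1}+2).
\end{equation}

In a solution, $\bar p$ and $\bar q$ are coprime and $\bar q,\bar r\ge1$.
By Lemma~\ref{lmm:const} and the irrationality of $\xi$,
\begin{equation}\label{eq:window}
\frac{\bar p}{\bar q}+\frac1{(2\bar r+2)\bar q^2}\le\frac uv<\xi<\frac{u'}{v'}\le\frac{\bar p}{\bar q}+\frac1{2\bar r\bar q^2}.
\end{equation}
So $(\bar p,\bar q)=(p_i,q_i)$ for some $i$, and $\beta_i\in(2\bar r,2\bar r+2)$.
Since $a_{i+1}$ is even, \eqref{eq:beta} gives $a_{i+1}=2\bar r$.
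Thus $\bar r$ is a record.

Conversely, let $r=r_j$, $i=2j-2$ and $(p,q)=(p_i,q_i)$.
Then $p/q<\xi$ and $a_{i+1}=a_{i+2}=2r$.
All partial quotients are at least $2$, so~\eqref{eq:beta} gives
\[
2r+\frac1{2r+1}<\beta_i<2r+1.
\]
Hence $\xi$ lies between the two outer terms of~\eqref{eq:window}, at distance at least $\delta=q^{-2}(2r+2)^{-3}$ from each.
Both terms lie in $[0,1]$.
Lemma~\ref{lmm:const} supplies $u/v$ and $u'/v'$, with size $O(\delta^{-6})$.
The remaining unknowns have size $O(\delta^{-6})$ too.
Finally, $q\le\prod_{m<j}(2r_m+1)^2$.
\end{proof}

\subsection{Staircases}
We would like to store the pairs $(2^k,2^{\ell_k})$ as records.
The first $k$ of them take $\Theta(k^2)$ bits, whereas Lemma~\ref{lmm:table} allows only $O(k)$ bits if the size is to be $2^{O(k)}$.
The next lemma compresses them.
\begin{lmm}\label{lmm:stair}
There is a system $\Stair(T,E)$ such that, for every staircase, some $\xi\in(0,1)$ has the following two properties.
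Every solution satisfies $(\bar T,\bar E)=(2^k,2^{\ell_k})$ for some $k\ge1$.
For every $k\ge1$, this pair occurs in a dyadic solution of size $2^{O(k)}$.
\end{lmm}
\begin{proof}
Iterating the injection $(a,b)\mapsto(a+b)^2+a+1$ gives an injective polynomial $\langle\cdot\rangle$ from $\N^5$ to the positive integers.

For $s\ge1$, \emph{stage $s$} consists of the indices $3^{s-1}\le k<3^s$.
Cut it into $O(3^s/s)$ \emph{segments} of at most $s$ consecutive indices.
The \emph{pattern} of a segment $k_0,\dots,k_0+j$ is the integer $w<2^s$ whose binary expansion is a $1$ followed by the $j$ increments of $\ell$ along the segment.
With $m=3^{s+1}$, the records of stage $s$ are:
\begin{itemize}
\item $\langle0,m,2^{3^s},0,0\rangle$;
\item $\langle1,m,2^{k_0}\bmod m,2^{\ell_{k_0}}\bmod m,w\rangle$, for each segment with first index $k_0$ and pattern $w$;
\item $\langle2,w,2^j,2^{j'},0\rangle$, for all $1\le w<2^s$ and $0\le j\le\lfloor\log_2w\rfloor$, where $j'$ counts the ones among the $j$ digits of $w$ that follow its leading digit.
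\end{itemize}
Together they have $O(3^s)+O(3^s/s)\cdot O(s)+O(s2^s)\cdot O(s)=O(3^s)$ bits.
List the records stage by stage and define $\xi$ by~\eqref{eq:xi}.

The system $\Stair(T,E)$ has natural unknowns $m,U,w,T',E',T_0,E_0,T_1,E_1$, of which $T_0$ and $E_0$ are powers of two.
Its constraints are
\begin{gather*}
\Tab(\langle0,m,U,0,0\rangle),\qquad\Tab(\langle1,m,T',E',w\rangle),\qquad\Tab(\langle2,w,T_1,E_1,0\rangle),\\
T_0\preceq U,\qquad E_0\preceq U,\qquad T_0\equiv T'\!\!\pmod m,\qquad E_0\equiv E'\!\!\pmod m,\\
T=T_0T_1,\qquad E=E_0E_1.
\end{gather*}

Consider the residues of a solution.
The first lookup gives $\bar m=3^{s+1}$ and $\bar U=2^{3^s}$ for some $s$.
The second gives a segment of stage $s$, with some first index $k_0$ and with pattern $\bar w$.
The order of $2$ modulo $3^{s+1}$ is $2\cdot3^s$, so the powers of two up to $\bar U$ are distinct modulo $\bar m$.
Since $\ell_{k_0}\le k_0<3^s$, we get $\bar T_0=2^{k_0}$ and $\bar E_0=2^{\ell_{k_0}}$.
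The third lookup gives $\bar T_1=2^{k-k_0}$ and $\bar E_1=2^{\ell_k-\ell_{k_0}}$ for some $k$ in the segment.
This proves the first property.

Conversely, each $k$ of stage $s$ is obtained in this way from records of stage $s$.
The records of stages $1$ to $s$ have $O(3^s)=O(k)$ bits in total.
Lemma~\ref{lmm:table} then gives size $2^{O(k)}$.
\end{proof}

\subsection{From staircases to certificates}
\begin{proof}[Proof of Proposition~\ref{prop:encoding}]
Take $\xi$ from Lemma~\ref{lmm:stair}.
We extend $\Stair(T,E)$ in three steps.

\emph{The output.}
Add $\Const(u,v)$ and $v\preceq4Eu$.
A solution with $\bar T=2^k$ then has $u/v\ge2^{-(\ell_k+2)}$.
For each $k\ge1$, Lemmas~\ref{lmm:const} and~\ref{lmm:stair} give a dyadic solution of size $2^{O(k)}$ with $T=2^k$ and
\[
2^{-(\ell_k+2)}\le u/v\le2^{-(\ell_k+1)}.
\]
Fix $C$, independent of the staircase, so that this size is at most $2^{Ck}=L^k$.

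\emph{The clock.}
Add natural unknowns $Y,Y'$ with $1\preceq Y'$ and $Y^2=1+2(T^CY')^2$.
By Lemma~\ref{lmm:pell}, a solution with $\bar T=2^k$ has $\bar Y\ge3^{L^k/2}$.
The dyadic solutions above extend to ones of size $O(L^k)$.

\emph{Rescaling.}
Let $n_1,\dots,n_M$ be all the unknowns so far.
Take new variables $x_1,g,g',w_1,\dots,w_M$ in $[0,1]$, and add the constraints
\[
x_1\le1/2,\qquad u^D\le x_1v^D,\qquad1-g=2\lambda g'.
\]
Substitute $n_j=w_j/g$ everywhere, and multiply each constraint by a power of $g$ to clear denominators.
Let $\FF_\xi$ be the list that Lemma~\ref{lmm:quadratic} produces, with $x_1$ as its first variable.
Its coefficients are affine in $\xi$, and it depends on the staircase only through $\xi$.

To prove (i), let $x\in X\cap\Lambda^N$ satisfy the bound on residues.
Taking residues in $1-g=2\lambda g'$ gives $\bar g=1$.
So $g>0$ and $g$ is a unit of $\Lambda$.
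The numbers $n_j=w_j/g$ therefore form a solution, with $\bar n_j=\bar w_j$.
Let $\bar T=2^k$.
Then
\[
3^{L^k/2}\le\bar Y\le4N\cdot3^t,
\]
so $L^k\le c_0t$ if $c_0$ is large enough.
Moreover $1/2\ge x_1\ge(u/v)^D\ge2^{-D(\ell_k+2)}$.

To prove (ii), take the dyadic solution for $k$, of size $m=O(L^k)$, and set
\[
x_1=2^{-D(\ell_k+1)},\qquad g=(\theta/2)^m,\qquad w_j=(2^{-m}n_j)\,\theta^m,\qquad g'=\frac12\sum_{i=0}^{m-1}(\theta/2)^i.
\]
These values satisfy all the constraints.
The numbers $x_1$, $g$ and $w_j$ are $O(L^k)$-samplable, since $2^{-m}n_j$ is a multiple of $2^{-2m}$ in $[0,1]$.
The number $g'$ is the probability that, for some $i<m$, the first $i$ draws equal $(1,1)$ and the next draw has fair bit $0$.
So it is $m$-samplable.
In particular all these values lie in $[0,1]$.
The remaining coordinates are zero or monomials of bounded degree in them.
By Lemma~\ref{lmm:price}, the price is at most $c_0L^k$ if $c_0$ is large enough.
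\end{proof}

\section{Real payoffs proof}\label{app:real}
Let $L$ and $D$ be as in Proposition~\ref{prop:encoding}, and define $\eta(\ell)=(\ell+1)2^{-D\ell}$ for $\ell\in\N$.
Since $D=C+2$,
\begin{equation}\label{eq:eta}
2^{-D}\le\frac{\eta(\ell+1)}{\eta(\ell)}\le\frac1{2L}.
\end{equation}
Given a staircase, let $\varphi(t)=\eta(\ell_k)$ for $L^{k-1}\le t<L^k$.
The function $\varphi$ is nonincreasing and at most $1$, and $\varphi(Lt)\ge2^{-D}\varphi(t)$.
So changing its argument by a bounded factor changes its value by a bounded factor.

\begin{lmm}\label{lmm:fit}
For every nondecreasing concave $f:[0,\infty)\to(0,\infty)$, there is a staircase with $\sum_{t=1}^n\varphi(t)=\Theta(f(n))$.
\end{lmm}
\begin{proof}
Scale $f$ so that $f(L)=L$.
Let $d_1=1$, and for $k\ge2$ let $d_k$ be the slope of $f$ between $L^{k-1}$ and $L^k$.
By concavity and $f(0)\ge0$, the sequence $(d_k)$ is nonincreasing.
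It is nonnegative, and since $L\ge2$,
\begin{equation}\label{eq:slopes}
f(L^k)\le\sum_{j=1}^kL^jd_j\le2f(L^k).
\end{equation}

Set $\ell_1=0$.
For $k\ge2$, set $\ell_k=\ell_{k-1}+1$ if $\eta(\ell_{k-1}+1)\ge d_k$, and $\ell_k=\ell_{k-1}$ otherwise.
By induction, $\eta(\ell_k)\ge d_k$ for all $k$.
By~\eqref{eq:eta}, we have $\eta(\ell_k)\le\eta(\ell_{k-1})/(2L)$ in the first case and $\eta(\ell_k)\le2^Dd_k$ in the second.
With $A_0=0$ and $A_k=L^k\eta(\ell_k)$, this gives
\[
L^kd_k\le A_k\le\tfrac12A_{k-1}+2^DL^kd_k\qquad(k\ge1).
\]
Summing and using~\eqref{eq:slopes},
\[
f(L^k)\le\sum_{j=1}^kA_j\le2^{D+2}f(L^k).
\]
Now $\sum_{t<L^k}\varphi(t)=(1-1/L)\sum_{j\le k}A_j$.
The lemma follows, because $f$ and the partial sums of $\varphi$ are nondecreasing and $f(L^k)\le Lf(L^{k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the staircase of Lemma~\ref{lmm:fit}, and the corresponding $\xi$ from Proposition~\ref{prop:encoding}.
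For $0<\varepsilon\le1/2$ we have $\Ent(\varepsilon)=\Theta(\varepsilon\log(1/\varepsilon))$.
So $\Ent(\lambda2^{-D(\ell+1)})$ and $\Ent(\lambda2^{-D(\ell+2)})$ are both $\Theta(\eta(\ell))$.

For the lower bound, consider round $t$ after an on-path history of a Nash equilibrium.
If it is a default round, player~$2$ uses $2\ge\varphi(t)$ bits.
Otherwise Propositions~\ref{prop:nec} and~\ref{prop:encoding}(i) give a $k$ with $L^k\le c_0t$ such that player~$2$ uses at least
\[
\Ent\bigl(\lambda2^{-D(\ell_k+2)}\bigr)=\Omega\bigl(\varphi(L^{k-1})\bigr)=\Omega(\varphi(t))
\]
bits.
Summing over $t$ gives $\Omega(f(n))$ along every on-path history.

For the upper bound, let $k(t)$ be the largest $k\ge1$ with $c_0L^k\le\lfloor t/2\rfloor-1$.
It exists for all $t$ above a constant $t_0$, and then $L^{k(t)}=\Theta(t)$.
In each such round, choose the certificate of Proposition~\ref{prop:encoding}(ii) for $k(t)$.
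Proposition~\ref{prop:suff} gives a subgame-perfect equilibrium.
After every history, player~$2$ uses $O(\eta(\ell_{k(t)}))=O(\varphi(t))$ bits in round $t>t_0$, and two bits in each of the other rounds.
The total is $O(f(n))$.
\end{proof}

\section{Rational payoffs proof}\label{app:rational}
We now work in the rational setting.
If $\FF$ has rational coefficients, then $G(\FF)$ has rational payoffs.
\begin{lmm}\label{lmm:rate}
The entropy rate of player~$2$ in $G(\FF)$ is the infimum of $\Ent(3x_1/4)$ over $x\in X\cap\OO^N$.
If there is no such $x$, the rate is $2$.
\end{lmm}
\begin{proof}
Proposition~\ref{prop:nec} gives the lower bound.
For the upper bound, it suffices to show that every $x\in X\cap\OO^N$ has finite price.
Proposition~\ref{prop:suff} then lets us use $x$ in all but a bounded number of rounds.

Let $d$ be the least common denominator of the $\mu(s)$.
It is prime to $3$.
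The $\mu(s)$ sum to $1$, so they generate the group $d^{-1}\Z$.
Fix $a\ne o$ and let $p=\mu(a)/\lambda$.
The formulas in the proof of Lemma~\ref{lmm:price} show that $p\in\OO\cap[0,1]$.
Also $p\in(3d)^{-1}\Z$, and hence $p\in d^{-1}\Z$.

So the rational hyperplane $\{W\in\R^\Omega:\sum_s\mu(s)W(s)=p\}$ contains an integer point.
Its dyadic points are therefore dense in it.
It also contains the constant vector $p$.
If $0<p<1$, choose a dyadic point of the hyperplane in $[0,1]^\Omega$ near this vector.
Otherwise choose the constant vector itself.
Every dyadic number in $[0,1]$ is $m$-samplable for some $m$, so the price is finite.
\end{proof}

\begin{lmm}\label{lmm:re}
Given a program that enumerates a set $Z$ of dyadic numbers in $[0,1]$, one can compute a list $\FF$ with rational coefficients such that $\{x_1:x\in X\cap\OO^N\}=Z$.
\end{lmm}
\begin{proof}
Apply Theorem~\ref{thm:bb} once, to the set of pairs formed by the index of a program and a rational that it enumerates.
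Substituting the given index yields equations in $x_1,q_1,\dots,q_M$ whose rational solutions project onto $Z$.
Take variables $x_1,g,g',v,w_j,w_j'$ in $[0,1]$.
Substitute $q_j=(w_j-w_j')/g$, clear denominators, and add the equation
\[
gg'=v^2-7/16.
\]
Let $\FF$ be given by Lemma~\ref{lmm:quadratic}.

A solution in $\OO$ has $g\ne0$, because $7$ is not a rational square.
Hence it has $x_1\in Z$.

Conversely, let $x_1\in Z$, with rational witnesses $q_j$.
Choose $g=3^i/2^{i'}\le1$ so that every $gq_j$ lies in $\OO\cap[-1,1]$.
Let $w_j$ and $w_j'$ be the positive and negative parts of $gq_j$.
The number $7/16$ has a real square root in $(0,1)$, and by Hensel's lemma it has one in the $3$-adic integers.
By weak approximation, there is a rational $v$ slightly above the first root and arbitrarily close to the second.
Then $v$ and $g'=(v^2-7/16)/g$ both lie in $\OO\cap[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
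We first note that $\Req_i(n)$ can be computed to any precision from $G$, $i$ and $n$.
The Nash equilibria of $G^n$ form a nonempty compact set defined by finitely many polynomial inequalities over $\Q$.
Tarski's decision procedure tells which cells of a fine rational grid meet this set, and $\Ent_i$ is computable with a computable modulus of continuity.
Hence the entropy rate $\inf_n\Req_i(n)/n$ is upper semicomputable, uniformly in $G$ and $i$.
Its vanishing is then a $\Pi^0_2$ condition.

For (i), let $\gamma\in[0,1)$ be upper semicomputable.
The set $Z$ of dyadic $x_1\in[0,1]$ with $\Ent(3x_1/4)>\gamma$ is recursively enumerable.
The function $\Ent(3x_1/4)$ increases continuously from $0$ to $1$ on $[0,2/3]$, so its infimum over $Z$ is $\gamma$.
Lemmas~\ref{lmm:rate} and~\ref{lmm:re} give a three-player game with this rate.

For (ii), recall that deciding whether a program enumerates an infinite subset of $\N$ is $\Pi^0_2$-complete.
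Given a program, let $Z$ contain $2^{-j}$ for each $j$ that it enumerates.
In the resulting three-player game, the rate of player~$2$ is zero if and only if $Z$ is infinite.

For (iii), suppose the statement fails for $g$.
Then in three-player games with rational payoffs, $\Req_2(n)=o(n)$ is equivalent to
\[
\exists c\in\N\ \ \forall n\ge1:\quad\Req_2(n)\le c\,g(n).
\]
Since $\Req_2(n)$ is computable, this is a $\Sigma^0_2$ condition.
A $\Pi^0_2$-hard problem is not in $\Sigma^0_2$, so this contradicts the reduction in (ii).
\end{proof}

\end{document}
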